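# A SHORT PROOF OF INDEXABILITY FOR A CLASS OF REINITIALISING RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

We consider the restless bandit model of Villar (2016), in which a target is sought with a sensor subject to misdetection. A failed search lowers the belief that the target is exposed, a rest resets that belief, and a detection ends the project. We give a short, self-contained proof of Villar's theorem that these projects are indexable. The proof takes the activation threshold as the free parameter and writes down both the charge for which that threshold is optimal and the solution of the Bellman equation. For every discount factor below one, this gives indexability over all real charges, the Whittle index, its continuity and strict monotonicity, and the optimality of threshold policies. Under the expected total criterion, where ties must be counted as active, a single inequality gives both indexability and the optimality of the Whittle index rule for heterogeneous projects.

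## 1. INTRODUCTION

A surveillance system with fewer sensors than sites must decide in every period where to look. When the sites keep evolving while unobserved, this is a multi-armed restless bandit problem (MARBP). Whittle [13] proposed to study each arm separately under a charge for activity, and to give priority to the arms that can bear the highest charge. This requires *indexability*: raising the charge must never turn a passive state into an active one. The property can fail, so it has to be proved for the model in question.

Villar [11] introduced a search model in which targets freeze while they are sensed and move again when left alone. Its arms are *reinitialising* in the sense of Jacko [4]. She established indexability, computed the index, and showed that the index rule is optimal under the expected total criterion. Her argument, the only one for this model of which we are aware, fixes the charge and studies the optimal number of consecutive searches. It iterates the Bayes map as a Möbius transformation, evaluates the resulting cyclic policies, and compares cycle lengths as the charge varies. The index is then found from an indifference equation, and its continuity is examined separately at the points where the cycle length jumps.

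Several general results concern related models. Akbarzadeh and Mahajan [1] prove indexability when the transition law under activation does not depend on the state. Exchanging the two actions does not place Villar's model in that class, because a rest does not reset a completed project. Liu, Weber, and Zhao [7] also study resets caused by activation, and Avrachenkov, Piunovskiy, and Zhang [2] obtain threshold policies for partially observed processes with restarts. Niño-Mora [8,9] gives sufficient conditions for indexability on a real state space. These conditions concern the marginal work and marginal productivity of threshold policies and must be verified for each model.

Our argument draws on familiar ideas. Treating the value of a rest as a lump sum follows the retirement formulation of Whittle [12] and the restart formulation of Katehakis and Veinott [5]. The stopping problem that results is of the monotone type of Chow, Robbins, and Siegmund [3]. Starting from a threshold and verifying its optimality at a candidate charge is also the approach of [8,9] and of Li et al. [6].

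### 1.1. Main Contributions and Paper Structure

The indexability theorem, the index and the optimality of the index rule are Villar's results. Our contribution is a simpler proof. It rests on one explicit function of the threshold, from which the value function and the charge are both read off. No policy is evaluated and no cycle lengths are compared in proving discounted indexability. The only outside result used is the standard verification theorem for discounted dynamic programming (DP).

Section 2 states the model. Section 3 proves indexability and derives the index, covering Theorems 3.1 and 3.5 and Corollaries 3.6 and 3.7 of [11]. Section 4 proves that the index rule is optimal under the expected total criterion, which is Theorem 4.2 of [11]. The Appendix checks that our expression for the index agrees with Villar's.

## 2. PROBLEM DESCRIPTION AND MARBP FORMULATION

There are $N$ independent projects, at most $M$ of which may be active in each slot, where $1\le M\le N$. Project $n$ is a search for a target that is either exposed or hidden. A search costs $c_n\ge0$ and leaves the target's status unchanged. It never finds a hidden target, and it misses an exposed one with probability $\alpha_n\in(0,1)$. A detection earns $r_n>0$ and completes the project. At time $0$, and after each slot without a search, an unfound target is exposed with probability $\phi_n\in(0,1)$, independently of the past.

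Let $p_{n,t}$ be the posterior probability of exposure, let $a_{n,t}\in\{0,1\}$ indicate a search, and put $q_n\triangleq1-\alpha_n$. Given a discount factor $0\le\beta\le1$, the problem is

$$
\max_{\pi}\ \mathsf E^{\pi}\sum_{t=0}^{\infty}\sum_{n=1}^{N}\beta^t\,(r_nq_np_{n,t}-c_n)\,a_{n,t}, \tag{1}
$$

over non-anticipative policies with $\sum_n a_{n,t}\le M$ for all $t$.

### 2.1. The Single-Bandit Problem

We drop the label $n$ and describe one project.

- **States.** The controllable states form $\mathcal X\triangleq(0,\phi]$. A completed project is in the absorbing state $0$, where it stays passive and earns nothing.
- **Passive action.** The project earns nothing and moves from $p\in\mathcal X$ to $\phi$.
- **Active action.** The project earns $rqp-c-\lambda$ in expectation, where $\lambda\in\mathbb R$ is the activity charge. It is completed with probability $qp$. With the remaining probability $b(p)\triangleq1-qp$, it moves to $Tp\triangleq\alpha p/b(p)$.

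Note that $0<Tp<p$ and

$$
b(p)\,Tp=\alpha p,\qquad b(p)\,(1-Tp)=1-p. \tag{2}
$$

The single-bandit problem with initial state $p\in\mathcal X$ is

$$
\max_{\pi}\ \mathsf E_p^{\pi}\sum_{t=0}^{\infty}\beta^t\,(rqp_t-c-\lambda)\,a_t. \tag{3}
$$

An action is *optimal at $p$* if some optimal policy from $p$ begins with it. Let $A^*(\lambda)$ be the set of states in $\mathcal X$ at which activation is optimal.

**DEFINITION 2.1:** *Problem (3) is indexable if $A^*(\lambda)$ decreases monotonically from $\mathcal X$ to $\emptyset$ as $\lambda$ increases from $-\infty$ to $\infty$. Its Whittle index is then $\lambda^W(p)\triangleq\sup\{\lambda:p\in A^*(\lambda)\}$.*

Here ties count as active, whereas the proof in [11] resolves them in favour of resting. For $\beta<1$, Theorem 3.1 below gives indexability under both conventions, with the same index. For $\beta=1$, postponing by one slot of rest never loses anything. Resolving ties in favour of resting would then make every active set empty, so only the present convention is meaningful.

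## 3. EXISTENCE AND CHARACTERIZATION OF THE WHITTLE INDEX

**THEOREM 3.1:** *The single-bandit problem (3) is indexable for every $0\le\beta\le1$. Moreover, if $\beta<1$, there is a continuous, strictly increasing function $\Lambda$ on $[0,\infty)$ such that, for every $p\in\mathcal X$ and $\lambda\in\mathbb R$:*

- *activation is the only optimal action at $p$ if $\lambda<\Lambda(p)$;*
- *resting is the only optimal action at $p$ if $\lambda>\Lambda(p)$;*
- *both actions are optimal at $p$ if $\lambda=\Lambda(p)$.*

### DP Verification and Proof of Theorem 3.1

Given a bounded function $V$ on $\mathcal X$, write

$$
Q_0\triangleq\beta V(\phi),\qquad Q_1(p)\triangleq rqp-c-\lambda+\beta\,b(p)\,V(Tp). \tag{4}
$$

We use the following standard fact [10, Section 6.2]. *If $\beta<1$ and $V=\max\{Q_0,Q_1\}$ on $\mathcal X$, then $V$ is the optimal value function, and the optimal actions are exactly those attaining the maximum.* Only countably many states are reachable from any given state, so the countable-state theory suffices.

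The idea behind the proof is that a rest has the same value $w$ at every state. Measured from $w$, the project is a stopping problem with prize $k=r-\beta w$ and cost $c+\lambda+(1-\beta)w$ per search. Up to scale, that problem depends only on its break-even belief $\theta$. We therefore choose $\theta$ first, and recover $k$, $w$ and $\lambda$ from it.

**PROOF FOR $\beta<1$:** *Step 1: the stopping value.* For $\theta\ge0$ and $p\in\mathcal X$, define

$$
h_\theta(p)\triangleq q\sum_{t=0}^{\infty}\beta^t\big[\alpha^tp-\theta(\alpha^tp+1-p)\big]^+, \tag{5}
$$

where $x^+=\max\{x,0\}$. Each bracket is at most $1$, decreases in $\theta$, and equals $(\alpha^t-1)p(1-p)\le0$ at $\theta=p$. Hence $h_\theta(p)$ is bounded, is continuous and non-increasing in $\theta$, and vanishes for $\theta\ge p$. By (2), $b(p)$ times the $t$th bracket at $Tp$ is the $(t+1)$th bracket at $p$. Therefore

$$
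h_\theta(p)=q(p-\theta)^++\beta\,b(p)\,h_\theta(Tp). \tag{6}
$$

*Step 2: the charge.* With $u=u(\theta)\triangleq h_\theta(\phi)$, put

$$
k\triangleq\frac{(1-\beta)r}{1-\beta+\beta^2u},\qquad
w\triangleq\frac{\beta ru}{1-\beta+\beta^2u},\qquad
\Lambda(\theta)\triangleq q\theta k-(1-\beta)w-c. \tag{7}
$$

As $\theta$ increases, $u$ does not increase, so $k>0$ does not decrease and $w$ does not increase. Thus $\Lambda$ is strictly increasing. It is continuous and equals $rq\theta-c$ for $\theta\ge\phi$, so its range is $[\Lambda(0),\infty)$.

*Step 3: charges $\lambda\ge\Lambda(0)$.* Write $\lambda=\Lambda(\theta)$ and take $V=w+k\,h_\theta$. From (7) we have $\beta(w+ku)=w$ and $r-\beta w=k$. Hence $Q_0=w$, and

$$
\begin{aligned}
Q_1(p)-Q_0&=qp\,(r-\beta w)-\big[c+\lambda+(1-\beta)w\big]+k\beta\,b(p)\,h_\theta(Tp)\\
&=k\big[q(p-\theta)+\beta\,b(p)\,h_\theta(Tp)\big].
\end{aligned} \tag{8}
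$$

If $p>\theta$, then (8) is positive, and it equals $k\,h_\theta(p)$ by (6). If $p\le\theta$, then $h_\theta(Tp)=h_\theta(p)=0$, and (8) equals $kq(p-\theta)\le0$. In both cases $\max\{Q_0,Q_1(p)\}=w+k\,h_\theta(p)=V(p)$. So $V$ is the optimal value function, and $Q_1(p)-Q_0$ has the sign of $p-\theta$. This is the sign of $\Lambda(p)-\lambda$.

*Step 4: charges $\lambda=\Lambda(0)-\delta$ with $\delta>0$.* Let $V_0$ be the solution from Step 3 for $\theta=0$. For that solution, activation is strictly better at every state. Put

$$
m(p)\triangleq\frac{p}{1-\alpha\beta}+\frac{1-p}{1-\beta}.
$$

This function is positive and non-increasing, and (2) gives $m(p)=1+\beta\,b(p)\,m(Tp)$. Taking $V=V_0+\delta m$ in (4), we obtain

$$
Q_1(p)=V_0(p)+\delta m(p)>\beta V_0(\phi)+\delta\beta m(\phi)=Q_0 .
$$

So $V$ is the optimal value function, and activation is the only optimal action at every state. This is the claim, since $\lambda<\Lambda(0)<\Lambda(p)$.

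Steps 3 and 4 prove the three assertions. In particular, $A^*(\lambda)=\{p\in\mathcal X:\Lambda(p)\ge\lambda\}$. This set decreases in $\lambda$, equals $\mathcal X$ for $\lambda\le\Lambda(0)$, and is empty for $\lambda>\Lambda(\phi)$. ■

**PROOF FOR $\beta=1$:** Put $\mu\triangleq c+\lambda$. If $\mu<0$, searching forever earns $+\infty$, because the target is hidden, and stays hidden, with probability $1-p>0$. Hence $A^*(\lambda)=\mathcal X$.

Now let $\mu\ge0$. For any policy, let $P$ be the probability of completion and $K$ the expected number of activations. Since $p_t\le\phi$,

$$
P=\mathsf E\sum_{t=0}^\infty qp_ta_t\le q\phi K, \tag{9}
$$

with equality if all activations occur at $\phi$. With the convention $0\cdot\infty=0$, the total reward therefore satisfies

$$
rP-\mu K\le P\Big(r-\frac{\mu}{q\phi}\Big)\le v\triangleq\Big(r-\frac{\mu}{q\phi}\Big)^+. \tag{10}
$$

The value $v$ is attained from every state: never search if $v=0$, and otherwise alternate rests and searches, which gives $P=1$ and equality in (9). The best reward that begins with an activation at $p$ is thus

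$$
rqp-\mu+b(p)v=v+p\min\{rq,\mu/\phi\}-\mu .
$$

This equals $v$ exactly when $\mu=0$, or when $p=\phi$ and $\mu\le rq\phi$. So $A^*(\lambda)$ is $\mathcal X$ for $\mu\le0$, is $\{\phi\}$ for $0<\mu\le rq\phi$, and is empty for $\mu>rq\phi$. ■

### 3.1. The Index in Closed Form

**THEOREM 3.2:** *For $\beta=1$, the Whittle index of problem (3) is*

$$
\lambda^W(\phi)=rq\phi-c,\qquad \lambda^W(p)=-c\quad(0<p<\phi). \tag{11}
$$

*For $\beta<1$ and $p\in\mathcal X$, it is*

$$
\lambda^W(p)=r(1-\beta)\,\frac{qp-\beta u(p)}{1-\beta+\beta^2u(p)}-c,\qquad u(p)=q(f-pg), \tag{12}
$$

*where*

$$
d\triangleq\left\lceil\frac{\log\frac{(1-p)\phi}{(1-\phi)p}}{\log(1/\alpha)}\right\rceil,\qquad
f\triangleq\phi\,\frac{1-(\alpha\beta)^d}{1-\alpha\beta},\qquad
g\triangleq f+(1-\phi)\frac{1-\beta^d}{1-\beta}.
$$

**PROOF:** Formula (11) follows from the active sets just found. For $\beta<1$, Theorem 3.1 gives $\lambda^W(p)=\Lambda(p)$, and (7) is then the first formula in (12). The $t$th bracket in $u(p)=h_p(\phi)$ is $\alpha^t\phi-p(\alpha^t\phi+1-\phi)$, which is positive exactly when $t<d$. Summing these terms gives $u(p)=q(f-pg)$. ■

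The Appendix shows that (12) coincides with formula (13) of [11].

**COROLLARY 3.3:** *Let $\beta<1$. The Whittle index is continuous and strictly increasing on $\mathcal X$. For every $\lambda\in\mathbb R$, it is optimal to activate exactly when $p>p^*(\lambda)$, where $p^*(\lambda)=\Lambda^{-1}(\lambda)$ if $\lambda\ge\Lambda(0)$, and $p^*(\lambda)=0$ otherwise.*

**PROOF:** Both statements are contained in Theorem 3.1, since $\lambda^W=\Lambda$ on $\mathcal X$. ■

### 3.2. Example

Take $\alpha=\beta=\phi=1/2$, $r=1$ and $c=0$. Successive failures lead through the beliefs $1/2,\ 1/3,\ 1/5,\ 1/9,\dots$, and (12) gives

$$
\lambda^W(p)=\frac{6p-1}{9-2p}\ \text{ on }\big[\tfrac13,\tfrac12\big],\qquad
\frac{27p-5}{37-11p}\ \text{ on }\big[\tfrac15,\tfrac13\big],\qquad
\frac{113p-21}{149-49p}\ \text{ on }\big[\tfrac19,\tfrac15\big].
$$

The indices of the first four beliefs are $1/4$, $3/25$, $1/87$ and $-1/17$. With no charge, it is therefore optimal to rest after every third consecutive failure. Since $u(0)=1/3$, we have $\Lambda(0)=-1/7$, and uninterrupted search is optimal whenever $\lambda\le-1/7$.

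## 4. OPTIMALITY OF THE WHITTLE INDEX RULE

**DEFINITION 4.1:** *In each slot, the Whittle index rule considers the incomplete projects whose index is strictly positive. It activates the $M$ with the largest indices, or all of them if there are fewer than $M$. Ties may be broken in any way.*

**THEOREM 4.2:** *Let $\beta=1$, and let $J\triangleq\{n:r_nq_n\phi_n>c_n\}$. For arbitrary project parameters and any $1\le M\le N$, the Whittle index rule is optimal for problem (1), with value*

$$
\sum_{n\in J}\Big(r_n-\frac{c_n}{q_n\phi_n}\Big).
$$

*It is a 1-limited Round Robin rule: it activates only projects in $J$, and only when they are in their reset states.*

**PROOF:** The last statement follows from (11). Relations (9) and (10), with $\mu=c_n$, hold for project $n$ under any joint policy. Summing over $n$ shows that no policy earns more than the displayed value.

Under the index rule, (9) holds with equality, so $K_n=P_n/(q_n\phi_n)<\infty$ for every $n$. Almost surely, then, there are only finitely many activations. Once they have ceased, every incomplete project returns to its reset state. If one of these projects belonged to $J$, the rule would make a further activation. Hence $P_n=1$ and $K_n=1/(q_n\phi_n)$ for all $n\in J$. The other projects are never activated, so the bound is attained. ■

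## 5. CONCLUDING REMARKS

For a given charge, the value of a rest is defined only implicitly, since it depends on the optimal policy. For a given threshold, it is the explicit quantity $w$ in (7). After this change of parameter, the monotonicity needed for discounted indexability reduces to the fact that the positive parts in (5) do not increase with the threshold. The cycle length $d$ appears only at the end, as the number of non-zero terms in a sum.

The proof uses the facts that a failed search never raises the belief, that every rest leads to the same state, and that the reward is paid at completion. We make no claim for variants in which these fail, such as those with false alarms or reappearing targets suggested in [11].

## References

1. Akbarzadeh, N. & Mahajan, A. (2022). Conditions for indexability of restless bandits and an $\mathcal O(K^3)$ algorithm to compute Whittle index. *Advances in Applied Probability* 54. arXiv:2008.06111.
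2. Avrachenkov, K., Piunovskiy, A., & Zhang, Y. (2026). Threshold structure of optimal policies in restart POMDPs. arXiv:2608.10936.
3. Chow, Y.S., Robbins, H., & Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Boston: Houghton Mifflin.
4. Jacko, P. (2011). Optimal index rules for single resource allocation to stochastic dynamic competitors. *Proceedings of ValueTools*, pp. 425–433.
5. Katehakis, M.N. & Veinott, A.F., Jr. (1987). The multi-armed bandit problem: decomposition and computation. *Mathematics of Operations Research* 12(2): 262–268.
6. Li, Z., Gurushankar, K., Harchol-Balter, M., & Scheller-Wolf, A. (2025). Improving upon the generalized $c\mu$ rule: a Whittle approach. arXiv:2504.10622.
7. Liu, K., Weber, R., & Zhao, Q. (2011). Indexability and Whittle index for restless bandit problems involving reset processes. *Proceedings of the 50th IEEE Conference on Decision and Control and European Control Conference*, pp. 7690–7696.
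8. Niño-Mora, J. (2020). A verification theorem for threshold-indexability of real-state discounted restless bandits. *Mathematics of Operations Research* 45(2): 465–496.
9. Niño-Mora, J. (2026). Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557.
10. Puterman, M.L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley.
11. Villar, S.S. (2016). Indexability and optimal index policies for a class of reinitialising restless bandits. *Probability in the Engineering and Informational Sciences* 30: 1–23.
12. Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42(2): 143–149.
13. Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *Journal of Applied Probability* 25A: 287–298.

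## APPENDIX

### Agreement of (12) with Villar's Formula

Let $\beta<1$, and put $\widehat\beta\triangleq\beta^{d+1}(1-\phi+\alpha^d\phi)$ and $\gamma\triangleq1-\beta b(p)=1-\beta+\beta qp$. In our notation, the index in [11, Theorem 3.5] is

$$
rq\,\frac{(1-\widehat\beta)\,p-\beta\gamma f}{(1-\widehat\beta)-\beta\gamma g}-c. \tag{13}
$$

The definitions of $f$ and $g$ give

$$
(1-\beta)g+\beta qf=(1-\alpha\beta)f+(1-\beta)(g-f)=1-\beta^d(1-\phi+\alpha^d\phi).
$$

Hence $1-\widehat\beta=(1-\beta)(1+\beta g)+\beta^2qf$. Substituting this, and using $u(p)=q(f-pg)$, we find

$$
(1-\widehat\beta)-\beta\gamma g=1-\beta+\beta^2u(p),\qquad
q\big[(1-\widehat\beta)p-\beta\gamma f\big]=(1-\beta)\big(qp-\beta u(p)\big).
$$

So (13) equals (12). ■
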